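Claude

*Autonomous unpublished manuscript*

Research Article

# On Common Approximate Fixed Points of Noncommutative Nonexpansive Semigroups: An Exact Criterion under Klawe's Condition

We ask which semigroups have common approximate fixed points whenever they act nonexpansively on a bounded closed convex subset of a Banach space. Two conditions are shown to be necessary: the semigroup is left amenable, and for all $a,b$ there is $c$ such that $ac$ and $bc$ are equal or one is a left factor of the other. We prove that they are also sufficient under Klawe's condition ($sa=sb$ implies $ac=bc$ for some $c$), which covers all left cancellative, commutative, and inverse semigroups. The approximate fixed points are then produced by a multistep algorithm that depends neither on the space nor on the action.

## 1. Introduction and Preliminary Results

The analysis of an iterative method for nonexpansive mappings usually has two stages. One first shows that the residuals tend to zero, and then uses the geometry of the space to identify a limit. For one mapping on a bounded convex set, the first stage succeeds in every Banach space [1, 2]. For several mappings, its success depends on the relations among them. We will determine, under a mild cancellation hypothesis, exactly which relations are enough. The results belong to the line of research of Day [3], Takahashi [4], and Bruck [5].

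A *representation* of a semigroup $M$ is a family $(T_a)_{a\in M}$ of nonexpansive self-mappings of a nonempty bounded closed convex subset $C$ of a Banach space, such that $T_{ab}=T_aT_b$. No topology on $M$ is involved, and nothing further is required of an identity element. We consider the problem

$$\text{find } x\in C \text{ such that } \|x-T_ax\|\le\varepsilon,\quad \forall a\in K, \tag{1.1}$$

where $K\subset M$ is finite and $\varepsilon>0$. We say that $M$ has *property (AF)* if (1.1) is solvable for every representation, every $K$, and every $\varepsilon$.

For two nonexpansive mappings $S,T$ in a Hilbert space and a contraction $f$, Maingé and Moudafi [6] studied the algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nSx_n+(1-\beta_n)Tx_n\big). \tag{1.2}$$

Later Cianciaruso, Marino, Muglia, and Yao [7] placed one mapping outside the convex combination:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(\beta_nSx_n+(1-\beta_n)x_n\big). \tag{1.3}$$

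Both methods address a hierarchical problem whose solutions are the common fixed points of $S$ and $T$ whenever such points exist. The comparison in [7], made on commuting pairs, shows that the position of the convex combination matters.

We allow every position. A *scheme* is a finite expression obtained from the identity $I$ by the operations $R\mapsto T_aR$ and $(R,R')\mapsto\lambda R+(1-\lambda)R'$, with $a\in M$ and $\lambda\in[0,1]$. In each representation it defines a nonexpansive self-mapping of $C$. In this paper we study the multistep algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)R_nx_n,\quad n\ge1, \tag{1.4}$$

where the $R_n$ are schemes.

For affine representations, (1.1) is governed by left amenability [3, 8]. Nonlinear results have needed additional assumptions, such as norm compactness [4], commutativity with a hereditary fixed point property [5], or preservation of a convex structure [9]. Recently, Borzdyński [10] treated weak\* continuous actions of elementary amenable groups and of finite left amenable semigroups on weak\* compact convex sets. On general bounded convex sets, one-parameter semigroups were studied by Khamsi [11], and the problem for two commuting mappings is discussed by Wiśnicki [12].

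Let $M^1$ be $M$ with a new identity $1$ adjoined, and put $T_1=I$. We will see that property (AF) implies left amenability together with the condition

$$\forall a,b\in M\quad\exists c,t\in M^1:\qquad ac=bct\quad\text{or}\quad bc=act. \tag{1.5}$$

Our main result is the converse for all semigroups satisfying Klawe's condition [13, 14]. Groups and commutative semigroups are extreme cases, in each of which one of the two conditions is automatic.

The difficulty of the general case is that $c$ depends on the pair $(a,b)$, and no single $c$ need work for even three elements (Example 2.13). We overcome it in two steps. First, averages adapted to single elements are combined into one average whose translates behave as if they were independent. Then we show that a reader who sees only one of several random streams at each instant can still evaluate a suitable nontrivial function on all of them.

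Some ingredients have known ancestors. Our counterexample is a free algebra in the spirit of [15]. Transport estimates for iterations appear in [16], and iteration on a space of convex structures in [17]. Functions evaluated by following coalescing pointers appear in [18], and selection by the smallest random label in [19].

We recall some general results. For a set $X$, let $\Delta(X)$ be the set of finitely supported probability measures on $X$ with rational weights. If $a$ acts on $X$, then $a\mu$ denotes the image of $\mu$ under $a$.

**Lemma 1.1** (see [3]). *A semigroup $M$ is left amenable if and only if, for every finite $K\subset M$ and $\varepsilon>0$, there is $\mu\in\Delta(M)$ with $\|a\mu-\mu\|_1\le\varepsilon$ for all $a\in K$.*

**Lemma 1.2** (Følner; see [20]). *If $G$ is an amenable group, $\Gamma\subset G$ is finite, and $\varepsilon>0$, there is a nonempty finite $F\subset G$ with $|F\triangle\gamma F|\le\varepsilon|F|$ for all $\gamma\in\Gamma$.*

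**Lemma 1.3** (Ore; see [21]). *A cancellative semigroup $N$ in which any two right ideals meet embeds in a group $G$ with $G=NN^{-1}$.*

Finally, for a pseudometric space $(X,d)$ and $\mu,\nu\in\Delta(X)$, let $W_d(\mu,\nu)$ be the minimum of $\sum\pi(x,y)d(x,y)$ over all couplings $\pi$ of $\mu$ and $\nu$.

**Lemma 1.4** (Kantorovich–Rubinstein; see [22]). *Fix $o\in X$. For finitely supported $\sigma:X\to\mathbb R$, put*

$$\|\sigma\|=\sup\Big\{\sum_x\psi(x)\sigma(x):\ \psi\text{ is 1-Lipschitz},\ \psi(o)=0\Big\}. \tag{1.6}$$

*This is a seminorm, $W_d(\mu,\nu)=\|\mu-\nu\|$, and $W_d(\delta_x,\delta_y)=d(x,y)$.*

## 2. Approximate Fixed Points by the Multistep Algorithm

Let us consider problem (1.1). We list the hypotheses on $M$ that will be used:

(H1) $M$ is left amenable;

(H2) condition (1.5) holds;

(H3) if $s,a,b\in M$ and $sa=sb$, then $ac=bc$ for some $c\in M$.

Hypothesis (H3) is Klawe's condition. It is immediate for left cancellative and for commutative semigroups. In an inverse semigroup, take $c=z^{-1}z$ with $z=s^{-1}sa$.

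**Proposition 2.1.** *Let $M$ be any semigroup, and suppose that (1.5) fails for a pair $a,b$. Then there is a representation on a set $C$ of diameter $1$ such that*

$$\|T_ax-T_bx\|=1,\quad\forall x\in C. \tag{2.1}$$

*Proof.* Put $Z_0=\{o\}$ and $Z_{n+1}=\{o\}\cup\{[\mu]:\mu\in\Delta(M^1\times Z_n)\}$, where $[\mu]$ is a formal symbol. Let $Z$ be the union of this increasing sequence, and let $X=M^1\times Z$. We write $m\zeta$ for $(m,\zeta)$ and call $m$ its *label*. The monoid $M^1$ acts on $X$ by left multiplication of labels.

Let $d_0$ be the discrete metric on $X$. We define $d_n$ recursively, using chains made of three kinds of steps:

- a *descent* from $m[\delta_x]$ to $mx$, of cost $0$;
- an *ascent* from $mx$ to $m[\delta_x]$, of cost $0$;
- a *level step of rank $k$* from $m[\mu]$ to $m[\nu]$, of cost $W_{d_k}(\mu,\nu)$.

For $n\ge1$, let $d_n(x,y)$ be the infimum, truncated at $1$, of the costs of chains from $x$ to $y$ whose level steps have rank less than $n$. These pseudometrics decrease to a pseudometric $d$, and

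$$d(m[\delta_x],mx)=0,\qquad d(m[\mu],m[\nu])\le W_d(\mu,\nu). \tag{2.2}$$

Multiplying a chain on the left by an element of $M^1$ preserves its cost and the kinds and ranks of its steps.

We claim that $d(ax,bx)=1$ for all $x\in X$. Otherwise some chain of cost less than $1$ joins $ax$ to $bx$, for some $x=c\zeta$. Assign to a chain the sequence $(\ell,n_0,n_1,\dots)$, where $\ell$ is its length and $n_k$ is its number of level steps of rank $k$. Comparing such sequences at the last place where they differ gives a well-ordering. Choose $x$ and the chain so that this sequence is minimal.

Consider a run of level steps from $[\delta_y]$ to $[\delta_{y'}]$, labels being ignored, of total cost $r<1$. If it is empty, then $y=y'$. If its largest rank is $k$, then $d_k(y,y')\le r$ by Lemma 1.4. Hence $y$ is joined to $y'$ by a chain with ranks less than $k$ whose cost exceeds $r$ by as little as we wish. We call this chain a *shortcut*, and take it to be empty when $y=y'$.

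Level steps preserve labels, and descents multiply them on the right. If our minimal chain had no ascent, we would get $bc\in acM^1$. If it had no descent, we would get $ac\in bcM^1$. So it has both, and two cases remain.

Suppose first that some ascent precedes some descent. Then the chain contains a portion

$$my\to m[\delta_y]\to\cdots\to m[\delta_{y'}]\to my' \tag{2.3}$$

whose inner steps are level steps. Replacing it by $m$ times a shortcut contradicts minimality.

Suppose instead that all descents precede all ascents. The chain then begins with level steps from $ac\zeta$ to some $ac[\delta_{y'}]$, followed by a descent to $acy'$. It ends with an ascent from some $bcy$ to $bc[\delta_y]$, followed by level steps to $bc\zeta$. The final and the initial level steps together form a run from $[\delta_y]$ to $[\delta_{y'}]$. Delete them, delete that descent and that ascent, and append $bc$ times a shortcut. The result joins $a(cy')$ to $b(cy')$ at cost less than $1$, again contradicting minimality. The claim follows.

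Let $C$ be the closure of $\Delta(X)$ in the Banach space obtained from the seminorm (1.6). It is convex and has diameter at most $1$. Put $T_m\mu=\delta_{m[\mu]}$. By (2.2), these mappings are well defined and nonexpansive, and $T_mT_{m'}=T_{mm'}$. They extend to $C$, and the claim gives (2.1). □

We turn to sufficiency.

**Proposition 2.2.** *Assume (H2) and (H3). There are a group $G$ and a homomorphism $a\mapsto\bar a$ of $M$ onto $\bar M\subset G$ such that $G=\bar M\bar M^{-1}$ and the following hold, with $\bar 1$ the identity $e$ of $G$.*

(1) *If (H1) holds, then $G$ is amenable.*

(2) *Given finite sets $E\subset G$, $K\subset M$ and an element $\gamma\in G$, there are $h\in G$, $t\in M^1$, $\theta\in\{\gamma,\gamma^{-1}\}$, and $m_g\in M$ for $g\in E$, such that $\bar m_gh=g$, $\bar th=h\theta$, and*

$$\begin{aligned} am_g&=m_{\bar ag}&&\text{if } a\in K \text{ and } g,\bar ag\in E,\\ m_gt&=m_{g\theta}&&\text{if } g,g\theta\in E.\end{aligned} \tag{2.4}$$

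*Proof.* By (H2), any two right ideals of $M$ meet, and hence so do finitely many. Write $a\sim b$ if the set $\{c\in M:ac=bc\}$ is nonempty, in which case it is a right ideal. This is an equivalence relation compatible with left multiplication. It is also compatible with right multiplication by $s$, because $sM$ meets that ideal. The quotient $\bar M$ is right cancellative by definition and left cancellative by (H3), so Lemma 1.3 gives $G$.

Under (H1), the images of the measures of Lemma 1.1 are almost invariant under any given finite set of generators $\bar a$. This proves (1).

To prove (2), note that $\{v\in M:g\bar v\in\bar M\}$ is a nonempty right ideal for each $g\in G$. Hence there are $v\in M$ and $n_g\in M$ with $\bar n_g=g\bar v$ for $g\in E$. We have $an_g\sim n_{\bar ag}$ for the finitely many pairs $(a,g)$ in (2.4). After multiplying $v$ and all $n_g$ on the right by one suitable element, these equivalences become equalities.

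Write $\bar v^{-1}\gamma\bar v=\bar p\bar q^{-1}$. Then $n_gp\sim n_{g\gamma}q$ whenever $g,g\gamma\in E$. After multiplying $p$ and $q$ on the right by one suitable element, these too become equalities.

Now apply (H2) to $p,q$. If $pc=qct$, take

$$m_g=n_gqc,\qquad h=(\bar v\bar q\bar c)^{-1},\qquad\theta=\gamma. \tag{2.5}$$

Then $m_gt=n_gpc=n_{g\gamma}qc=m_{g\gamma}$ and $h\gamma h^{-1}=\bar c^{-1}\bar q^{-1}\bar p\bar c=\bar t$. The remaining requirements are immediate. If $qc=pct$, exchange $p$ with $q$ and $\gamma$ with $\gamma^{-1}$. □

From here through Proposition 2.6, we assume that $M$ is countable and satisfies (H2) and (H3), and we fix a representation with $\operatorname{diam}C\le1$. Let $Y$ be the set of sequences $y=(y_n)$ of mappings $y_n:G\to C$ such that, for each $a\in M$ and $g\in G$,

$$y_n(\bar ag)=T_ay_n(g)\quad\text{for all large } n. \tag{2.6}$$

Put

$$\rho(y,z)=\sup_{g\in G}\limsup_{n\to\infty}\|y_n(g)-z_n(g)\|,\qquad(\gamma y)_n(g)=y_n(g\gamma). \tag{2.7}$$

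Then $\rho\le1$ is a pseudometric, and $G$ acts on $Y$ by isometries.

Let $P\subset Y$ be $G$-invariant. A *barycenter on $P$* is a mapping $B:\Delta(P)\to Y$ such that $\rho(B\delta_z,z)=0$ and $\rho(B\mu,B\nu)\le W_\rho(\mu,\nu)$. In particular,

$$\rho(B\mu,w)\le\sum_z\mu(z)\rho(z,w),\quad\forall w\in P. \tag{2.8}$$

The values of $B$ need not lie in $P$, so (2.8) cannot be applied to their translates. We call $B$ *$\gamma$-equivariant* if $\rho(B(\gamma\mu),\gamma B\mu)=0$ for all $\mu$. This is the same as being $\gamma^{-1}$-equivariant.

**Proposition 2.3.** *The space $Y$ is nonempty. For every $\gamma\in G$, every nonempty countable invariant set $P\subset Y$ has a $\gamma$-equivariant barycenter.*

*Proof.* Exhaust $G$ and $M$ by increasing finite sets $E_k$ and $K_k$, and apply Proposition 2.2(2) for each $k$. Passing to a subsequence, we may assume that $\theta$ does not depend on $k$. We suppress the dependence of $h,t,m_g$ on $k$.

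Fix $x_0\in C$. Setting $y_k(g)=T_{m_g}x_0$ on $E_k$, and $y_k(g)=x_0$ elsewhere, gives a point of $Y$ by (2.4).

Exhaust $P$ by increasing finite sets $P^{(k)}$. At stage $k$, put $\alpha=1/k$, $N=k^2$, and $h_j=h\theta^{-j}$, so that $\bar th_{j+1}=h_j$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_k$, $z,z'\in P^{(k)}$, $g\in E_k$, and $0\le j\le N$,

$$\begin{gathered}z_n(g)=T_{m_g}z_n(h),\qquad z_n(h_j)=T_tz_n(h_{j+1}),\\ \|z_n(h_j)-z'_n(h_j)\|\le\rho(z,z')+1/k.\end{gathered} \tag{2.9}$$

For $n_k\le n<n_{k+1}$ and $\mu\in\Delta(P)$, define $X_j(\mu)=\sum_z\mu(z)z_n(h_j)$ and run the recursion of Halpern type

$$U_N(\mu)=X_N(\mu),\qquad U_j(\mu)=\alpha X_j(\mu)+(1-\alpha)T_tU_{j+1}(\mu). \tag{2.10}$$

Put $(B\mu)_n(g)=T_{m_g}U_0(\mu)$ for $g\in E_k$, and use $x_0$ for all values not yet defined. By (2.4), $B\mu\in Y$.

For $z\in P^{(k)}$, (2.9) gives $U_j(\delta_z)=z_n(h_j)$, and therefore $\rho(B\delta_z,z)=0$. If $\mu,\nu$ are supported in $P^{(k)}$, then $\|X_j(\mu)-X_j(\nu)\|\le W_\rho(\mu,\nu)+1/k$. The same bound passes to $U_j$ by backward induction, so $B$ is a barycenter.

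Finally, $X_{j+1}(\theta\mu)=X_j(\mu)$. Hence (2.10) gives $\|U_1(\theta\mu)-U_0(\mu)\|\le(1-\alpha)^{N-1}$, and

$$\|U_0(\theta\mu)-T_tU_0(\mu)\|\le\alpha+(1-\alpha)^{N-1}. \tag{2.11}$$

If $g,g\theta\in E_k$, then $(\theta B\mu)_n(g)=T_{m_g}T_tU_0(\mu)$ by (2.4). Since the right side of (2.11) tends to $0$ as $k\to\infty$, $B$ is $\theta$-equivariant. □

Each of these barycenters is adapted to one element of $G$ only. We now combine them. Write

$$J(\mu,\nu)=\sum_{z,z'}\mu(z)\nu(z')\rho(z,z') \tag{2.12}$$

for the cost of the independent coupling.

**Proposition 2.4.** *Let $P\subset Y$ be nonempty, countable, and invariant, let $\gamma_1,\dots,\gamma_N\in G$, and let $\eta>0$. There is a barycenter $B$ on $P$ such that*

$$\rho(B\mu,\gamma_jB\nu)\le J(\mu,\gamma_j\nu)+\eta,\quad\forall\mu,\nu\in\Delta(P),\ 1\le j\le N. \tag{2.13}$$

*Proof.* Every barycenter satisfies (2.13) with $\eta=1$. It therefore suffices to start from $B$ satisfying (2.13) and to construct a barycenter satisfying it with $(1-2^{1-N})\eta$.

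Let $P_0$ be a countable invariant set containing $P$ and the range of $B$, and let $D_0$ be a barycenter on $P_0$. For $1\le i\le N$, let $P_i$ be a countable invariant set containing $P_{i-1}$ and the range of $D_{i-1}$, and let $D_i$ be a $\gamma_i$-equivariant barycenter on $P_i$. Write $x*_iy=D_i(\frac12\delta_x+\frac12\delta_y)$. For $\mu\in\Delta(P)$, put

$$B_0\mu=D_0\mu,\qquad B_i\mu=B\mu*_iB_{i-1}\mu. \tag{2.14}$$

Each $B_i$ is a barycenter on $P$, and (2.8) gives

$$\rho(B_i\mu,w)\le\tfrac12\rho(B\mu,w)+\tfrac12\rho(B_{i-1}\mu,w),\quad\forall w\in P_i. \tag{2.15}$$

Fix $j,\mu,\nu$, and put $\gamma=\gamma_j$ and $r=J(\mu,\gamma\nu)+\eta$. Thus $\rho(B\mu,\gamma B\nu)\le r$. Applying (2.8) first to $D_0$ and then to $B$, we obtain

$$\rho(B_0\mu,\gamma B\nu)\le\sum_z\mu(z)\rho(\gamma^{-1}z,B\nu)\le r-\eta. \tag{2.16}$$

By (2.15), it follows that $\rho(B_{j-1}\mu,\gamma B\nu)\le r-2^{1-j}\eta$.

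Now let $w=B\mu*_j\gamma B\nu$. Then

$$\rho(B\mu,w)\le\frac r2,\qquad\rho(B_j\mu,w)\le\frac12\rho(B_{j-1}\mu,\gamma B\nu)\le\frac r2-2^{-j}\eta. \tag{2.17}$$

Since $w\in P_i$ for $i>j$, further applications of (2.15) give $\rho(B_N\mu,w)\le r/2-2^{-N}\eta$.

The same argument, with $(\nu,\mu,\gamma^{-1})$ in place of $(\mu,\nu,\gamma)$, gives $\rho(B_N\nu,w')\le r/2-2^{-N}\eta$ for $w'=B\nu*_j\gamma^{-1}B\mu$. Since $D_j$ is $\gamma$-equivariant, $\rho(w,\gamma w')=0$. Hence

$$\rho(B_N\mu,\gamma B_N\nu)\le r-2^{1-N}\eta, \tag{2.18}$$

as required. □

The next proposition is purely combinatorial. Let $A$ be a finite alphabet, and let $\xi^1,\dots,\xi^j$ be independent uniformly distributed words in $A^L$, called *streams*. A *reader of $j$ streams* is a deterministic procedure of the following kind. At each time $\tau=1,\dots,L$, it chooses one index $i$, depending on the symbols it has seen, and sees the symbol $\xi^i_\tau$. The other symbols at time $\tau$ are lost. At the end it gives $j$ outputs.

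**Proposition 2.5.** *Let $m\ge1$, let $V$ be a nonempty finite set, and let $\varepsilon>0$. There are $A$, $L$, and $\varphi:A^L\to V$ such that $\varphi(\xi^1)$ is uniformly distributed and some reader of $m$ streams outputs $(\varphi(\xi^1),\dots,\varphi(\xi^m))$ with probability at least $1-\varepsilon$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. A *system over $V$* consists of $A,L,\varphi$ and a reader of $j$ streams for each $j\le m$, subject to two conditions: the reader of one stream computes $\varphi$, and the outputs of each reader are independent and uniform on $V$.

Systems exist. Take $A=V$ and $L=m$, let $\varphi$ be the first symbol, and let the $i$th output be $\xi^i_i$.

The *$j$-error* of a system is the largest, over $i\le j$, of the probabilities that the $i$th output of its reader of $j$ streams differs from $\varphi(\xi^i)$. Let $e_j$ be the supremum over $V$ of the infimum of the $j$-errors of systems over $V$. We will prove that

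$$e_j\le\frac{(j-1)e_2}{1+(j-1)e_2},\quad2\le j\le m. \tag{2.19}$$

For $j=2$ this forces $e_2=0$. Then $e_m=0$, and the proposition follows by a union bound.

Fix $V$, $\eta\in(e_2,2]$, and an integer $q\ge2m$. Take a system over $V\times\{1,\dots,q\}$, with function $\varphi$ and length $L$, whose $2$-error is at most $\eta$. We build a system over $V$ whose streams consist of $N$ rounds, each made of $q$ consecutive blocks of length $L$. For stream $i$, put $k^i_0=1$ and

$$(v^i_r,k^i_r)=\varphi\big(\text{block } k^i_{r-1}\text{ of round } r\text{ of stream } i\big). \tag{2.20}$$

The new function takes the value $v^i_N$ on stream $i$.

The new reader of $j$ streams keeps pointers $\kappa^i_r$, with $\kappa^i_0=1$. During block $k$ of round $r$, it runs the appropriate old reader on those streams $i$ for which $\kappa^i_{r-1}=k$, and calls the outputs $(w^i_r,\kappa^i_r)$. If there is no such stream, it ignores what it sees. Its final outputs are the $w^i_N$.

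Let $\mathcal F_r$ be generated by the first $r$ rounds of all streams. Given $\mathcal F_{r-1}$, the pairs $(w^i_r,\kappa^i_r)$, $i\le j$, are independent and uniform. For $j=1$ they agree with (2.20). So we have defined a system.

Fix $i\le j$. Let $\mathcal G_r$ be the event $\kappa^i_r=k^i_r$, and put $p_r=1-\Pr(\mathcal G_r)$. Let $l_r$ be the number of indices $i'\le j$ with $\kappa^{i'}_r=\kappa^i_r$. For $r\ge1$,

$$\Pr(l_r\ge2\mid\mathcal F_{r-1})\le\frac{j-1}q,\qquad\Pr(l_r\ge3)\le\frac{j^2}{q^2}. \tag{2.21}$$

Condition on $\mathcal F_r$. If $\mathcal G_r$ holds, the next output for stream $i$ is correct when $l_r=1$, and is wrong with probability at most $\eta$ when $l_r=2$. If $\mathcal G_r$ fails, then $k^i_{r+1}$ comes from a block that the reader does not use. It is then uniform and independent of all the $\kappa^{i'}_{r+1}$, so $\mathcal G_{r+1}$ has conditional probability $1/q$ and is conditionally independent of $l_{r+1}$.

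For $r\ge2$, these facts give $\Pr(\mathcal G_{r-1})\le1-p_r+(j-1)/q$, and therefore

$$\Pr(\mathcal G_r,\ l_r\ge2)\le\frac{j-1}q\Pr(\mathcal G_{r-1})+\frac{j-1}{q^2}\le\frac{j-1}q(1-p_r)+\frac{j^2}{q^2}. \tag{2.22}$$

With $\beta=(j-1)\eta$, we conclude that

$$p_{r+1}\le\Big(1-\frac1q\Big)p_r+\frac\beta q(1-p_r)+\frac{3j^2}{q^2}. \tag{2.23}$$

Since $q\ge1+\beta$, it follows that $\limsup_rp_r\le(\beta+3j^2/q)/(1+\beta)$. The final output for stream $i$ is wrong with probability at most $p_{N-1}+(j-1)/q$. Letting $N\to\infty$, then $q\to\infty$, and then $\eta\downarrow e_2$ proves (2.19). □

**Proposition 2.6.** *Suppose that (H1) also holds. For every finite $\Gamma\subset G$ and $\varepsilon>0$, there is $y\in Y$ with $\rho(y,\gamma y)\le5\varepsilon$ for all $\gamma\in\Gamma$.*

*Proof.* Take $F$ from Lemma 1.2, and put $m=|F|$. Apply Proposition 2.5 with a linearly ordered set $V$ such that $2m^2/|V|\le\varepsilon$, and index the streams by $F$.

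For a word $\sigma$ of length less than $L$, let $v(\sigma)\in F$ be the stream that the reader chooses after seeing $\sigma$. For a word $\sigma$ of length $L$, let $v(\sigma)$ be the index of a smallest output.

Fix $o\in Y$, and put $y_\sigma=v(\sigma)o$ for $\sigma\in A^L$. Suppose that the points indexed by $A^{\tau+1}$ have been defined. By Proposition 2.4, the union of their orbits has a barycenter $B_\tau$ satisfying (2.13) with $\eta=\varepsilon/L$ for all elements of $F^{-1}\Gamma F$. For $\sigma\in A^\tau$, put

$$\mu_\sigma=\frac1{|A|}\sum_{u\in A}\delta_{y_{\sigma u}},\qquad y_\sigma=v(\sigma)\,B_\tau\big(v(\sigma)^{-1}\mu_\sigma\big). \tag{2.24}$$

Let $y$ be the point indexed by the empty word.

Fix $\gamma\in\Gamma$, and take independent streams $\xi^v$, $v\in F\cup\gamma F$. Run the reader once on $(\xi^v)_{v\in F}$ and once on $(\xi^{\gamma v})_{v\in F}$. Let $\sigma_\tau$ and $\sigma'_\tau$ be the words seen up to time $\tau$, and put $r_\tau=\rho(y_{\sigma_\tau},\gamma y_{\sigma'_\tau})$. Condition on all symbols up to time $\tau<L$, and abbreviate $\sigma=\sigma_\tau$, $\sigma'=\sigma'_\tau$.

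If $v(\sigma)=\gamma v(\sigma')$, both runs next see the same uniform symbol. Since $B_\tau$ is a barycenter,

$$r_\tau\le W_\rho(\mu_\sigma,\gamma\mu_{\sigma'})\le\frac1{|A|}\sum_{u\in A}\rho(y_{\sigma u},\gamma y_{\sigma'u}). \tag{2.25}$$

Otherwise they see independent uniform symbols, and (2.13), applied to $v(\sigma)^{-1}\gamma v(\sigma')$, gives

$$r_\tau\le J(\mu_\sigma,\gamma\mu_{\sigma'})+\frac\varepsilon L. \tag{2.26}$$

In both cases, $r_\tau$ is at most the conditional expectation of $r_{\tau+1}$ plus $\varepsilon/L$. Hence

$$\rho(y,\gamma y)\le\varepsilon+\Pr\big(v(\sigma_L)\ne\gamma v(\sigma'_L)\big). \tag{2.27}$$

The probability that one of the runs gives a wrong output is at most $2\varepsilon$. The probability that two of the values $\varphi(\xi^v)$ coincide is at most $2m^2/|V|\le\varepsilon$. By symmetry, the probability that they are distinct and that the smallest has its index in $F\triangle\gamma F$ is at most $\varepsilon$. Outside these three events, $v(\sigma_L)=\gamma v(\sigma'_L)$, and the conclusion follows. □

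**Theorem 2.7.** *For a semigroup $M$, consider the following statements:*

(1) *$M$ has property (AF);*

(2) *for every finite $K\subset M$ and $\varepsilon>0$, there is a scheme $R$ such that, in every representation,*

$$\|Rx-T_aRx\|\le\varepsilon\operatorname{diam}C,\quad\forall x\in C,\ a\in K; \tag{2.28}$$

(3) *$M$ satisfies (H1) and (H2).*

*Then (1) and (2) are equivalent and imply (3). If (H3) holds, all three are equivalent.*

*Proof.* Assume (1). Applying it to the representation $T_a\mu=a\mu$ on the probability vectors of $\ell^1(M)$ gives (H1), by Lemma 1.1 and the density of $\Delta(M)$. Proposition 2.1 gives (H2). Thus (1) implies (3).

Clearly (2) implies (1). Suppose that (1) holds and that (2) fails for some $K,\varepsilon$. For each scheme $R$, choose a representation on a set $C_R$ violating (2.28). We may normalize it so that $\operatorname{diam}C_R=1$ and the violation occurs at $x=0$.

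The product of the sets $C_R$, in the $\ell^\infty$-sum of the spaces, carries the coordinatewise representation. Its subset $\{R0:R\text{ a scheme}\}$ is convex and invariant. Applying (1) to the closure of this subset, we find a scheme $R$ with $\|R0-T_aR0\|\le\varepsilon$ for all $a\in K$. The coordinate indexed by $R$ gives a contradiction.

Finally, assume (H1), (H2), and (H3), and fix a representation, $K$, and $\varepsilon$. We may suppose that $\operatorname{diam}C\le1$. We may also suppose that $M$ is countable. Indeed, start from $K$ and repeatedly adjoin products, witnesses for (H2) and (H3), and supports of measures as in Lemma 1.1 for all finite subsets and all tolerances $1/n$. After countably many stages we obtain a countable subsemigroup containing $K$ and satisfying the three hypotheses.

By Proposition 2.6, there is $y\in Y$ with $\rho(y,\bar ay)<\varepsilon$ for all $a\in K$. By (2.6), $(\bar ay)_n(e)=T_ay_n(e)$ for large $n$. Hence $x=y_n(e)$ solves (1.1) for large $n$. □

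**Corollary 2.8.** *Let $M=\{a_1,a_2,\dots\}$ satisfy (H1), (H2), and (H3). There are schemes $R_n$, depending only on $M$, with the following property. For every representation, every $f:C\to C$, and every $(\alpha_n)\subset[0,1]$, the sequence (1.4) satisfies*

$$\|x_{n+1}-T_{a_i}x_{n+1}\|\le\Big(2\alpha_n+\frac1n\Big)\operatorname{diam}C,\quad i\le n. \tag{2.29}$$

*Proof.* Use (2.28) with $K=\{a_1,\dots,a_n\}$ and $\varepsilon=1/n$, and observe that $\|x_{n+1}-R_nx_n\|\le\alpha_n\operatorname{diam}C$. □

**Corollary 2.9.** *A subsemigroup $M$ of an amenable group has property (AF) if and only if, for all $a,b\in M$, there is $c\in M\cup\{e\}$ such that*

$$c^{-1}(a^{-1}b)c\in M\cup M^{-1}\cup\{e\}. \tag{2.30}$$

*Proof.* Here (H3) is automatic, and (2.30) is (H2). If any two right ideals meet, as they do under (H2), then $MM^{-1}$ is a subgroup and is therefore amenable. Each of its Følner sets can be translated on the right into $M$, so (H1) holds. □

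*Remark 2.10.* For a group, (H2) and (H3) are automatic, so property (AF) is equivalent to amenability. For a commutative semigroup, (H1) and (H3) are automatic, so it is equivalent to (H2). This fails for two freely commuting generators. Thus commutativity of $S$ and $T$ alone cannot guarantee that both residuals of (1.2) or (1.3) vanish in every Banach space.

In general, for a left amenable semigroup satisfying (H3), any failure of (AF) is already visible on two mappings in a suitable representation, and in the extreme form (2.1).

*Remark 2.11.* Hypothesis (H3) is used only in Proposition 2.2. There are left amenable semigroups that do not satisfy it [13], and we do not know whether (H1) and (H2) are always sufficient for them. We also give no useful bound on the length of the schemes, so (2.29) is not an estimate of computational cost.

We conclude with three examples. All the semigroups lie in solvable groups and have pairwise intersecting right ideals, so all are left amenable.

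*Example 2.12.* Let $M$ be generated by the mappings $s(x)=x+1$ and $u(x)=x/2$ of the real line, which satisfy $su=us^2$. The elements of $M\cup\{e\}$ are $x\mapsto(x+k)/2^n$, with integers $n,k\ge0$.

The mapping $s^{-1}u$ has slope $1/2$ and fixed point $-2$. Hence each conjugate $c^{-1}s^{-1}uc$, with $c\in M\cup\{e\}$, has slope $1/2$ and a negative fixed point. No such mapping lies in $M\cup M^{-1}$, so $M$ fails (AF). If $s^{-1}$ is adjoined, then $k$ ranges over $\mathbb Z$, (2.30) holds with $c=e$, and the semigroup has (AF).

*Example 2.13.* Give $\mathbb C\times\mathbb Z$ the product $(v,n)(w,k)=(v+\omega^nw,n+k)$, where $\omega=\exp(i)$. For $0\le\delta<\pi/6$, put

$$M_\delta=\{(v,n):n\ge1\}\cup\{(v,0):v=0\text{ or }|\arg v|\le\delta\}. \tag{2.31}$$

Elements with $n\ne0$ lie in $M_\delta\cup M_\delta^{-1}$. Every $(v,0)$ has the form $a^{-1}b$, and conjugation by $(w,k)$ sends it to $(\omega^{-k}v,0)$. The numbers $\omega^{-k}$, $k\ge1$, form a countable dense subset of the unit circle. Therefore $M_\delta$ has (AF) for every $\delta>0$, while $M_0$ does not.

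Now take the three elements $(v,1)$ with $v^3=1$. The lines spanned by their differences meet at angles $\pi/3$. Consequently, each $c$ satisfies (2.30) for at most one of the three pairs.

*Example 2.14.* The same phenomenon occurs with two generators. In the preceding product, replace $\mathbb C$ by a finite field that is not a prime field, and let $\omega$ generate its multiplicative group. Let $M$ be generated by $s=(1,0)$ and $u=(0,1)$.

A power of $u$ conjugates any $(v,n)$ with $n\ge0$ to $u^n$ or $su^n$, and elements with $n<0$ are handled by inversion. So $M$ has (AF). On the other hand, $(v,0)\in M$ only if $v$ is in the prime field, and $1,\omega,\omega-1$ are pairwise independent over that field. Hence each $c$ satisfies (2.30) for at most one pair among $u$, $su$, and $us$.

To summarize, left amenability decides problem (1.1) for affine mappings. For nonexpansive mappings one more condition is needed, and it involves only two elements at a time. Under Klawe's condition there is no further obstruction, and nesting the two operations of (1.3) sufficiently many times solves the problem in every Banach space.
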